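# Unmixing Shifted Low-rank Structures without Incoherence: A Sharp Rank Uncertainty Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted subspace tracking (SST) writes a video as a sum of layers, each of which becomes low-rank once its own motion is undone. We ask how much of a video can be low-rank under two different motions at once. For every finite group of orthogonal transformations, we prove a sharp inequality between the two ranks and the spectral cardinality of the video. For cyclic translations of $p$ pixels with no repeated displacement, the frames have at most $p\cdot{\rm rank}(L)\cdot{\rm rank}(L\circ\tau)$ nonzero Fourier coefficients in total. The same method gives three results for arbitrary layers of total rank $R$, with no incoherence or genericity assumption. In the case of such translations: 1) the layers are determined up to the noise level outside $O(R^2)$ frames and one percent of the frequencies, and the order $R^2$ is optimal; 2) a polynomial-time greedy algorithm attains this order when the motions are given; 3) when the motions are unknown, every competing decomposition into $l$ layers merely splits the true layers, apart from $O_l(R^{2l+2})$ frames and one percent of the frequencies of each other frame, and this exponent is also optimal.

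## I. Introduction

A decomposition of data has a meaning only if the data determine its parts. For the sum of a low-rank and a sparse matrix, this is usually ensured by an incoherence assumption, which prevents either part from imitating the other [2], [3]. Much less is known when all the parts are low-rank and only their motions distinguish them.

Our starting point is the SST model of Zhou and Tao [1],
$$X=\sum_{i=1}^k L(i)\circ\tau(i)+S+G. \tag{1}$$
Here $L(i)$ is low-rank, $\tau(i)$ applies one geometric transformation to each frame, $S$ holds outliers and $G$ is noise. They attribute their experimental results to the expectation that differently moving objects will not lie in one subspace under a common alignment. A closely related model later appeared in fluid dynamics as the shifted proper orthogonal decomposition [4]–[6]. We ask for a quantitative form of this expectation: *how much content can be low-rank under two different motions?*

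Three difficulties arise. Firstly, some ambiguity is unavoidable. Harmonic modes can be traded between layers [4], and amplitudes can be undetermined at the moment two pulses cross [5]. The first ambiguity occupies few frequencies and the second occupies few frames. To our knowledge, it was not known whether ambiguities of any other kind exist.

Secondly, the closest recovery theorem does not apply. Li et al. [7] recover $k$ arbitrarily reshuffled low-rank matrices when a tangent-space incoherence parameter is below $1/(3k-2)$. In (1), the tangent space of every nonzero layer contains a nonzero matrix $u\mathbf 1^T$, which no permutation of pixels within frames changes. Their parameter is therefore at least $1$ on every such instance.

Thirdly, the available algorithms are not known to find the right layers. The guarantees in [6], for example, concern convergence to a critical point of an objective function.

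### A. Main Contributions

We prove a rank uncertainty principle with the optimal constant (Theorem 1). Its stable form for $k$ layers shows that every ambiguity is confined to a few frames and a few frequencies, and determines the trade-off between the two numbers within a factor of $4$ (Theorem 2).

We then develop "reweighted greedy unmixing (ReGU)", which attains this trade-off up to an absolute constant and tolerates grossly corrupted frames and frequencies (Theorem 3). Finally, we compare the true decomposition with competitors whose trajectories are unrestricted (Theorem 4).

Several ideas come from earlier work. Recovery on most rows and columns without incoherence was obtained for matrix completion from random entries by Kelner et al. [8]. Proving rank bounds by rescaling is the method of Forster [9] and Barak et al. [10], with a block version in [11]. Our scaling lemma combines a capacity argument in the style of Gurvits [12] with the idea of Cohen et al. [13] of reweighting only a few rows. ReGU borrows greedy rank growth from [1], backward deletion from [14] and the log-determinant penalty from [15].

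Section II gives the uncertainty principle, Section III the algorithm, Section IV the result for unknown trajectories, and Section V the matching examples. The proofs are in Appendices I–III. Data matrices are real and of size $n\times p$, with one frame per row. We write $L_t$ for row $t$ and $\|\cdot\|$ for the spectral norm.

## II. Rank Uncertainty: Unmixing Shifted Low-rank Structures

### A. Model

Let $\Gamma$ be a finite group acting on $\mathbb R^p$ by orthogonal matrices. For $\tau\in\Gamma^n$, put $(L\circ\tau)_t=L_t\tau_t$. The main example is the group of cyclic translations of the pixel grid, for which $|\Gamma|=p$. Its invariant subspaces correspond to sets of frequencies closed under negation. Noncommutative groups, such as translations together with quarter turns and reflections, are allowed. Scalings and general homographies are not covered.

Let $\kappa(\tau)$ be the least constant such that
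$$\sum_{t=1}^n f(\tau_t)^2\le \frac{\kappa(\tau)}{|\Gamma|}\sum_{g\in\Gamma}f(g)^2 \tag{2}$$
for every linear functional $f$ on $p\times p$ matrices. If no element occurs more than $\mu$ times in $\tau$, then $\kappa(\tau)\le\mu|\Gamma|$. For $k\ge2$ motions, set
$$\kappa=\max_{i\ne j}\kappa\big(\tau(i)\tau(j)^{-1}\big),$$
with products and inverses taken frame by frame. Thus $\kappa\le p$ for translations whose relative displacements never repeat.

For a tuple $E=(E(1),\dots,E(k))$, define the trimmed error
$$\|E\|_{a,b}=\min_{P,Q}\Big(\sum_i\|PE(i)Q\|_F^2\Big)^{1/2}.$$
Here $P$ is a diagonal projector that deletes at most $a$ frames, and $Q$ is the orthogonal projector onto an invariant subspace of codimension at most $b$. For translations, $Q$ deletes at most $b$ frequencies. We use the same notation for a single matrix.

### B. One Video under Two Motions

Define the spectral cardinality
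$${\rm card}_\Gamma(L)=\sum_{t=1}^n\dim{\rm span}\{L_tg:g\in\Gamma\}.$$
For translations, it counts the nonzero Fourier coefficients of all frames.

**Theorem 1 (Rank uncertainty principle).** *For every $L$ and every $\tau\in\Gamma^n$,*
$${\rm card}_\Gamma(L)\le\kappa(\tau)\cdot{\rm rank}(L)\cdot{\rm rank}(L\circ\tau).$$

The proof is in Appendix I, and Section V gives cases of equality.

Taking $\Gamma$ to be the diagonal sign matrices gives an inequality for entrywise products. For every $\Sigma\in\{\pm1\}^{n\times p}$ and every real $L$, the number ${\rm card}(L)$ of nonzero entries satisfies
$${\rm card}(L)\le\|\Sigma\|^2\,{\rm rank}(L)\,{\rm rank}(\Sigma\odot L). \tag{3}$$
When $L$ is the indicator of a monochromatic rectangle of a Hadamard matrix, (3) is Lindsey's bound. When $L$ has no zero entry, Forster's sign-rank theorem [9], applied to $L\odot(\Sigma\odot L)$, bounds the product of the two ranks below by $\sqrt{np}/\|\Sigma\|$. Inequality (3) gives the square of that bound.

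### C. Stability of the Decomposition

**Theorem 2 (Stability).** *Let $\sum_i{\rm rank}\,E(i)\le R$, let $a,b>0$, and suppose $\rho=R\sqrt{\kappa/(ab)}<1$. Then for all $a',b'\ge0$,*
$$\|E\|_{a+a',\,b+b'}\le\frac1{\sqrt{1-\rho}}\,\Big\|\sum_iE(i)\circ\tau(i)\Big\|_{a',b'}.$$

The proof is in Appendix I.

Consider two decompositions of one video along the same translations, with $\kappa\le p$, combined rank $R$ and residuals $G,G'$. Applying the theorem to their difference gives
$$\|L-L'\|_{2R^2/\delta,\ \delta p}\le2\|G-G'\|_F\qquad(0<\delta<1).$$
Neither the number of lost frames nor the noise amplification depends on the resolution, the length of the video or the conditioning of the layers.

The exceptional sets do depend on both decompositions. This is necessary, since any one frame can be transferred between two layers by rank-one changes.

## III. Reweighted Greedy Strategy

The proof of Theorem 2 reweights frames and frequencies using the unknown layers. ReGU instead computes its weights from the current residual and the current estimates.

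A *filter* is a matrix commuting with $\Gamma$. For translations, filters are circular convolutions. The average $\mathcal E(C)=|\Gamma|^{-1}\sum_g g^TCg$ is always a filter. We write $\mathcal P_M$ for the orthogonal projector onto the column space of $M$, and put $\phi(C)=C(I+C)^{-1}$. Fix
$$\theta=\frac1{200},\qquad c=\frac{\theta^3}{1600},\qquad \alpha=\frac{400R}{a},\qquad\beta=\frac{400R}{b}.$$

The state consists of a scale $\lambda$, a positive diagonal matrix $A$, an invertible filter $B$ and matrices $M(1),\dots,M(k)$. It determines the residuals
$$Z=AXB/\lambda-\sum_iM(i)\circ\tau(i),\qquad Y(i)=Z\circ\tau(i)^{-1},$$
and the frame and frequency scores
$$H_1={\rm diag}\Big(ZZ^T+\theta\sum_i\phi\big(M(i)M(i)^T\big)\Big),\qquad H_2=\mathcal E\Big(Z^TZ+\theta\sum_i\phi\big(M(i)^TM(i)\big)\Big).$$

**Algorithm 1: Reweighted Greedy Unmixing (ReGU)**

**Input:** $X$, $\tau(1),\dots,\tau(k)$, rank bound $R\ge1$, noise bound $\Delta>0$, and budgets $0<a\le n$, $0<b\le p$.

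**Initialize** $A=I$, $B=I$, $M(i)=0$ and $\lambda=2^\eta\Delta/\sqrt R$, where $\eta$ is the least nonnegative integer with $2^\eta\Delta\ge\|X\|_F$.

**Repeat** the first applicable step:

1. *Add.* If some $\|Y(i)\|>2$, add $uv^T$ to $M(i)$, where $u,v$ are leading singular vectors of $Y(i)$.
2. *Refit.* If some $\|\mathcal P_{M(i)}Y(i)\|>\theta$, add $(\theta/2)uv^T$ to $M(i)$, where $u,v$ are leading singular vectors of $\mathcal P_{M(i)}Y(i)$.
3. *Prune.* If some $M(i)$ has a singular value in $(0,1/2)$, set that singular value to zero.
4. *Attenuate.* If $H_2$ has eigenvalues above $2\beta$, let $\Pi$ be their spectral projector. Multiply $B$ and all $M(i)$ on the right by $(I-\Pi/2)^{1/2}$.
5. *Restore.* Let $V$ be the spectral subspace of $B^TB$ for eigenvalues at most $1/2$. If the compression of $H_2$ to $V$ has eigenvalues below $\beta/2$, let $\Pi$ project onto their spectral subspace in $V$. Multiply $B$ and all $M(i)$ on the right by $(I+\Pi)^{1/2}$.
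6. *Reweight frames.* Apply step 4 or 5 with $H_1,\alpha,A$ in place of $H_2,\beta,B$, multiplying on the left.
7. *Refine.* If $\lambda>\Delta/\sqrt R$, halve $\lambda$ and double every $M(i)$. Otherwise stop.

**Output:** $\hat L(i)=\lambda A^{-1}M(i)B^{-1}$.

**Theorem 3 (Recovery).** *Suppose that*
$$\sum_i{\rm rank}\,L(i)\le R,\qquad \Big\|X-\sum_iL(i)\circ\tau(i)\Big\|_{ca,cb}\le\Delta,\qquad ab\ge\frac{2\kappa R^2}{c^2}.$$
*Then ReGU stops after $O((R+a+b)(\eta+1))$ steps, and*
$$\|L-\hat L\|_{a,b}\le20\Delta,\qquad\sum_i{\rm rank}\,\hat L(i)\le2500R.$$

The proof is in Appendix II.

We work in exact arithmetic with the SVD as a primitive. Each step uses $O(k)$ SVDs and matrix products, and one evaluation of $\mathcal E$. For a permutation group, $\mathcal E$ simply averages entries over the orbits of pixel pairs. The running time is therefore polynomial, and logarithmic in $\|X\|_F/\Delta$. The budgets $a,b$ do not grow as $\Delta\to0$.

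The hypothesis allows the outlier term $S$ in (1) to be arbitrary on $ca$ unknown frames and $cb$ unknown frequencies. Frames whose transformations were supplied incorrectly can be counted among these. Pixel outliers scattered over all frames are covered only as part of the noise. The constants are far from practical, and we have not optimized them.

## IV. Unmixing with Unknown Trajectories

SST estimates the motions as well as the layers. A competing decomposition may then use other trajectories, change labels between frames, or cut one object into pieces. The next theorem shows that relabeling and splitting are essentially its only freedoms.

**Theorem 4 (Unknown trajectories).** *Suppose*
$$\sum_{i=1}^kL(i)\circ\tau(i)+G=\sum_{j=1}^lL'(j)\circ\tau'(j)+G',$$
*where the $k+l$ layers have total rank at most $R$, with $R\ge1$. Assume that for $i\ne i'$ no element occurs more than $\mu$ times in $\tau(i)\tau(i')^{-1}$. The sequences $\tau'(j)\in\Gamma^n$ are arbitrary. Let $0<b\le|\Gamma|$. Then, for all but at most*
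$$\mu\,\big(4R^2|\Gamma|/b\big)^{l+1}$$
*frames $t$, there are disjoint sets $J_1,\dots,J_k\subseteq\{1,\dots,l\}$ and an orthogonal projector $Q$ onto an invariant subspace of codimension at most $b$, all depending on $t$, such that*
$$\sum_{i=1}^k\Big\|\Big(L(i)_t\tau(i)_t-\sum_{j\in J_i}L'(j)_t\tau'(j)_t\Big)Q\Big\|^2\le8\|G_t-G'_t\|^2. \tag{4}$$

The proof is in Appendix III.

The error in a frame is controlled by the residuals of that frame alone. Suppose $l=k$ and every true layer is visible in frame $t$, in the sense that $\|L(i)_t\|_{0,b}^2>8\|G_t-G'_t\|^2$. Then no $J_i$ is empty, so (4) matches the two lists of layers by a permutation. In particular, the theorem gives an a posteriori guarantee for any low-rank output of SST with transformations in $\Gamma$ and a small residual. It does not give an algorithm for finding the trajectories.

## V. Extremal Examples

Both examples use translations on $\mathbb Z_p$.

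### A. Sharpness of Theorems 1–3

Let $d$ divide $p$, with $d\ge rs$, and let $\chi_x$ be the indicator of the residue class of $x$ modulo $d$. Take one frame for each triple
$$0\le u<r,\qquad 0\le v<s,\qquad 0\le w<p/d,$$
so that $n=rsp/d$. Put $L_t=\chi_{-u}$, and let $\tau_t$ be the shift by $u+rv+dw$.

The shifts are distinct, so $\kappa(\tau)\le p$. Since $(L\circ\tau)_t=\chi_{rv}$, the two ranks are $r$ and $s$. Every frame has exactly $d$ nonzero Fourier coefficients. Hence ${\rm card}_\Gamma(L)=prs$, and Theorem 1 holds with equality and with $\kappa(\tau)=p$.

Now take $r=s$. The video $L\circ\tau$ is a moving layer of rank $r$, and it is also a static layer of rank $r$. Moreover, $\|L\|_{a,b}>0$ whenever $a<n$ and $b<d$. The difference of the two explanations has total rank $R=2r$, and $nd=\kappa R^2/4$. Thus the condition $ab>\kappa R^2$ of Theorem 2 is optimal within a factor of $4$.

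If $a<n/2$ and $b<d/2$, no estimator can approximate both explanations arbitrarily well. The condition of Theorem 3 is therefore optimal up to its constant. For $d=p$, the example has $R^2/4$ frames with distinct displacements in which no Fourier coefficient can be assigned to either layer.

### B. Sharpness of Theorem 4

Let $w=r^2$ and $p\ge w^{l+1}$, and let $\delta_x$ be the unit impulse at $x$. Index the frames by $t=\sum_{j=0}^l(u_j+rv_j)w^j$, with $0\le u_j,v_j<r$. Put
$$x_0=0,\qquad x_j=x_{j-1}+(u_j+rv_j)w^j\quad(1\le j\le l),\qquad X_t=\delta_0-\delta_{x_l}.$$

This video has two layers of rank $r$, namely $\delta_{u_0}$ shifted by $-u_0$, and $-\delta_{-rv_0}$ shifted by $x_l+rv_0$. Their relative displacement is $t$, so $\mu=1$.

It is also the sum of the $l$ layers $\delta_{x_{j-1}}-\delta_{x_j}$. The $j$th of these is a translate of $\delta_{-u_jw^j}-\delta_{rv_jw^j}$, so it has rank at most $2r$ after alignment. We may therefore take $R=2r(l+1)$.

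Subtracting any subset of these $l$ layers from $\delta_0$ leaves a vector with entry sum $1$ and at most $l+1$ nonzero entries. By the Donoho–Stark inequality $|{\rm supp}\,f|\,|{\rm supp}\,\hat f|\ge p$ for $f\neq0$ [16], this vector has at least $p/(l+1)$ nonzero Fourier coefficients. With $b=p/(2l+2)$, inequality (4) thus fails in all $r^{2l+2}$ frames. Theorem 4 allows $(8(l+1)R^2)^{l+1}$ such frames, so its exponent of $R$ is optimal for every $l$.

## Appendix I: Analysis of Rank Uncertainty

For a diagonal $A$ and a filter $B$,
$$A(L\circ\tau)B=(ALB)\circ\tau .$$
Such reweighting preserves the model and does not increase any rank. We first use it to spread the energy over frames and frequencies, and then show that spread layers are nearly orthogonal.

Filters are closed under products, transposes and inverses, and the spectral projectors of a symmetric filter are filters. For a symmetric filter $B$, we have ${\rm tr}(B\mathcal E(C))={\rm tr}(BC)$ and $B\mathcal E(C)B=\mathcal E(BCB)$.

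**Lemma 1 (Partial scaling).** *Given $E(1),\dots,E(k)$ and $a,b>0$, there are a diagonal $0\preceq A\preceq I$ and a symmetric filter $0\preceq B\preceq I$, with ${\rm rank}(I-A)\le a$ and ${\rm rank}(I-B)\le b$, such that $F(i)=AE(i)B$ and $m=\sum_i\|F(i)\|_F^2$ satisfy*
$$\sum_i\|F(i)_t\|^2\le\frac ma\quad\text{for all }t,\qquad\sum_i\mathcal E\big(F(i)^TF(i)\big)\preceq\frac mbI. \tag{5}$$

*Proof.* If $a\ge n$, take $A=0$ and $B=I$. If $b\ge p$, take $A=I$ and $B=0$. Otherwise fix $\epsilon>0$ and put $C_t=\sum_i\mathcal E(E(i)_t^TE(i)_t)+\epsilon I$. Minimize
$$f(w,W)=\log\sum_tw_t\,{\rm tr}(C_tW)-\frac1a\sum_t\log w_t-\frac1b\log\det W$$
over $0<w_t\le1$ and symmetric filters $0\prec W\preceq I$. The arithmetic-geometric mean inequality gives
$$f\ge\log\epsilon-\Big(\frac1a-\frac1n\Big)\sum_t\log w_t-\Big(\frac1b-\frac1p\Big)\log\det W.$$
The sublevel sets are therefore compact, and a minimizer exists.

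At a minimizer, put
$$C=\sum_tw_tC_t,\qquad m={\rm tr}(CW)>0,\qquad N=W^{-1}/b-C/m.$$
First-order optimality says that $\langle N,W'-W\rangle\le0$ for every feasible $W'$. Subtracting from $W$ a small multiple of a spectral projector of $N$ shows that $N\succeq0$. Taking $W'=I$ then gives $N(I-W)=0$. With $B=W^{1/2}$, it follows that
$$BCB=m(I/b-N)\preceq(m/b)I,$$
with equality on the range of $I-W$. Since $BCB\succeq0$ has trace $m$, this range has dimension at most $b$.

Optimality in $w_t$ similarly gives $w_t\,{\rm tr}(C_tW)\le m/a$, with equality when $w_t<1$. These numbers sum to $m$, so at most $a$ weights are below $1$. Put $A={\rm diag}(\sqrt{w_t})$.

Finally, let $\epsilon\to0$ along a sequence on which $A$ and $B$ converge. The rank bounds and the two inequalities pass to the limit and give (5). ∎

**Lemma 2 (Correlation bound).** *Let $\ell_t(E)=(\mathcal P_E)_{tt}$. For all $E$, $F$ and $\tau$,*
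$$|\langle E\circ\tau,F\rangle|\le\Big(\sum_t\ell_t(E)\|F_t\|^2\Big)^{1/2}\Big(\kappa(\tau)\,{\rm tr}\big(\mathcal P_{F^T}\mathcal E(E^TE)\big)\Big)^{1/2}.$$

*Proof.* We have $E_t=(\mathcal P_E)_tE$ and $\|(\mathcal P_E)_t\|^2=\ell_t(E)$. Hence
$$|E_t\tau_tF_t^T|\le\sqrt{\ell_t(E)}\,\|F_t\|\,\|E\tau_t\mathcal P_{F^T}\|_F.$$
Each entry of $Eg\mathcal P_{F^T}$ is linear in $g$, so (2) gives
$$\sum_t\|E\tau_t\mathcal P_{F^T}\|_F^2\le\kappa(\tau)\,{\rm tr}\big(\mathcal P_{F^T}\mathcal E(E^TE)\big).$$
Now apply the Cauchy–Schwarz inequality in $t$. ∎

### A. Proof of Theorem 1

Let $r={\rm rank}(L)$ and $s={\rm rank}(L\circ\tau)$. Apply Lemma 1 to $L$ alone, obtaining $F=ALB$. The matrix $F\circ\tau$ has rank at most $s$ and the same row norms as $F$. Since $\sum_t\ell_t(F)\le r$, Lemma 2 and (5) give
$$m=\langle F\circ\tau,F\circ\tau\rangle\le\sqrt{rm/a}\,\sqrt{\kappa(\tau)sm/b}.$$
If $ab>\kappa(\tau)rs$, then $m=0$. In that case, all but at most $a$ rows of $L$ lie in $\ker B$, an invariant subspace of dimension at most $b$.

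Sort the summands of ${\rm card}_\Gamma(L)$ as $d_1\ge\dots\ge d_n$. If $td_t>\kappa(\tau)rs$, we can choose $a<t$ and $b<d_t$ with $ab>\kappa(\tau)rs$, which contradicts the preceding paragraph. Therefore $d_t\le\kappa(\tau)rs/t$, and
$${\rm card}_\Gamma(L)\le\kappa(\tau)\,rs\,(1+\log n). \tag{6}$$

The standard tensor power trick removes the logarithm. Apply (6) to $L^{\otimes N}$, the group $\Gamma^N$ and the transformations $\tau_{t_1}\otimes\dots\otimes\tau_{t_N}$. The two ranks become $r^N$ and $s^N$. The orbit span of a tensor product is the tensor product of the orbit spans, so the cardinality becomes ${\rm card}_\Gamma(L)^N$.

Condition (2) is an inequality between positive semidefinite quadratic forms, and such inequalities are preserved by tensor powers. The new constant is thus at most $\kappa(\tau)^N$. Hence
$${\rm card}_\Gamma(L)\le\kappa(\tau)\,rs\,(1+N\log n)^{1/N}.$$
Let $N\to\infty$. ∎

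### B. Proof of Theorem 2

We prove a weighted statement, which Appendix II also uses.

**Proposition 1.** *Let $E,R,a,b,\rho$ be as in Theorem 2, and let $P,Q$ be admissible in the definition of $\|\cdot\|_{a',b'}$. There are a diagonal $0\preceq A\preceq P$ and a symmetric filter $0\preceq B\preceq Q$, with ${\rm rank}(I-A)\le a+a'$ and ${\rm rank}(I-B)\le b+b'$, such that*
$$(1-\rho)\sum_i\|AE(i)B\|_F^2\le\Big\|A\Big(\sum_iE(i)\circ\tau(i)\Big)B\Big\|_F^2. \tag{7}$$

*Proof.* Apply Lemma 1 on the frames retained by $P$ and on the range of $Q$. Extend $A$ and $B$ by zero, which preserves (5). Lemma 2 and the Cauchy–Schwarz inequality over pairs $(i,j)$ give
$$\begin{aligned}
\sum_{i\ne j}|\langle F(i)\circ\tau(i),F(j)\circ\tau(j)\rangle|
&\le\Big(\sum_{i,j,t}\ell_t(F(i))\|F(j)_t\|^2\Big)^{1/2}\Big(\kappa\sum_{i,j}{\rm tr}\big(\mathcal P_{F(j)^T}\mathcal E(F(i)^TF(i))\big)\Big)^{1/2}\\
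&\le\sqrt{Rm/a}\,\sqrt{\kappa Rm/b}=\rho m.
\end{aligned}$$
Expanding $\|\sum_iF(i)\circ\tau(i)\|_F^2$ proves (7). ∎

For Theorem 2, choose $P,Q$ attaining the trimmed error of $\sum_iE(i)\circ\tau(i)$. The right side of (7) is at most the square of that error. Restricting to $\ker(I-A)$ and $\ker(I-B)$ shows that $\sum_i\|AE(i)B\|_F^2\ge\|E\|_{a+a',b+b'}^2$. ∎

## Appendix II: Analysis of ReGU

We show that steps 1–6 decrease a potential, and that a state admitting none of them has small rank and small residual. Define
$$h=\|Z\|_F^2+\theta\sum_i\log\det\big(I+M(i)M(i)^T\big),$$
$$\Psi=h+\sum_i{\rm rank}\,M(i)-\alpha\log\det A^2-\beta\log\det(B^TB).$$

**Lemma 3 (Descent).** *Throughout the algorithm, $\|A\|\le1$ and $\|B\|\le1$, so $\Psi\ge0$. Each of steps 1–6 decreases $\Psi$ by at least $\min\{\theta^2/4,\alpha/6,\beta/6\}$. Step 7 increases $\Psi$ by at most $3\,{\rm tr}H_2$.*

*Proof.* Only restoration can increase $\|B\|$. In that step $B^TB\preceq I-\Pi/2=(I+\Pi)^{-1}$, so the new $B$ is still a contraction. The same holds for $A$.

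The gradient of $M\mapsto\log\det(I+MM^T)$ is $2(I+MM^T)^{-1}M$, whose spectral norm is at most $1$. Hence, for unit vectors $u,v$, adding $suv^T$ to $M(i)$ changes $h$ by at most
$$-2s\,u^TY(i)v+s^2+\theta|s|.$$

- Step 1 raises the rank by at most one, so the change in $\Psi$ is at most $-4+1+\theta+1<-1$.
- Step 2 does not raise the rank, because $u$ lies in the column space of $M(i)$. The change is at most $-\theta^2+\theta^2/4+\theta^2/2=-\theta^2/4$.
- In step 3 we have $|u^TY(i)v|\le\theta$, since step 2 does not apply. The rank drops by one, so the change is at most $3\theta/2+1/4-1<-1/2$.

Next, suppose $Z$ and all $M(i)$ are multiplied on the right by a symmetric filter $D$. The resulting value of $h$ is concave in $D^2$, so its change is at most
$${\rm tr}\big((D^2-I)H_2\big). \tag{8}$$
Step 4 therefore changes $\Psi$ by at most $(\log2-1)\beta\,{\rm rank}\,\Pi$, and step 5 by at most $(1/2-\log2)\beta\,{\rm rank}\,\Pi$. Both are below $-\beta/6$. Step 6 is handled in the same way on the left. Step 7 is the case $D=2I$ of (8). ∎

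**Lemma 4 (Stationary states).** *Assume the hypotheses of Theorem 3. If $\lambda\ge\Delta/\sqrt R$ and none of steps 1–6 applies, then*
$$R+\sum_i{\rm rank}\,M(i)\le2500R,\qquad\|Z\|_F\le9\sqrt R,\qquad{\rm tr}H_1={\rm tr}H_2\le100R.$$

*Proof.* Write
$$r_i={\rm rank}\,L(i),\qquad P_i=\mathcal P_{M(i)},\qquad K=\sum_i{\rm rank}\,M(i),\qquad\xi=\sqrt{K+R},\qquad z=\|Z\|_F.$$
Since no step applies,
$$\|Y(i)\|\le2,\quad\|P_iY(i)\|\le\theta,\quad P_i\preceq5\phi\big(M(i)M(i)^T\big),\quad H_1\preceq2\alpha I,\quad H_2\preceq2\beta I. \tag{9}$$

*1) Auxiliary weights.* Let $N=X-\sum_iL(i)\circ\tau(i)$, and put
$$\bar N=ANB/\lambda,\qquad\bar L(i)=AL(i)B/\lambda,\qquad E(i)=\bar L(i)-M(i).$$
Then $Z=\sum_iE(i)\circ\tau(i)+\bar N$, and the $E(i)$ have total rank at most $\xi^2$.

Let $P,Q$ attain $\|N\|_{ca,cb}$, and let $Q'$ be the orthogonal projector onto the invariant subspace $B^{-1}{\rm range}(Q)$. It has the same rank as $Q$, and $BQ'=QBQ'$. Hence $\|P\bar NQ'\|_F\le\Delta/\lambda\le\sqrt R$.

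Apply Proposition 1 to the $E(i)$, with the projectors $P,Q'$ and the budgets
$$a_0=ca\,\xi^2/R\ge ca,\qquad b_0=cb\,\xi^2/R\ge cb.$$
Here $\rho=(R/c)\sqrt{\kappa/(ab)}\le1/\sqrt2<3/4$. We obtain weights $A_0,B_0$ with $\|A_0\bar NB_0\|_F\le\sqrt R$ and
$$e:=\Big(\sum_i\|A_0E(i)B_0\|_F^2\Big)^{1/2}\le2z+2\sqrt R. \tag{10}$$

Let $\Pi_1,\Pi_2$ project onto the ranges of $I-A_0$ and $I-B_0$. Then $\Pi_1$ is diagonal, $\Pi_2$ is a filter, and their ranks are at most $2a_0$ and $2b_0$. As $4\alpha a_0=4\beta b_0=\theta^3\xi^2$, (9) gives
$${\rm tr}(\Pi_1H_1)\le\theta^3\xi^2,\qquad{\rm tr}(\Pi_2H_2)\le\theta^3\xi^2. \tag{11}$$

*2) The residual.* Let $\bar P_i$ project onto the sum of the column spaces of $A_0M(i)$ and $A_0\bar L(i)$. Then ${\rm tr}\bar P_i\le r_i+{\rm tr}P_i$ and $(I-\bar P_i)A_0P_i=0$. Consequently,
$$\|\bar P_i(I-P_i)\|_F^2\le r_i+\|(I-\bar P_i)P_i\|_F^2\le r_i+\|(I-A_0)P_i\|_F^2\le r_i+{\rm tr}(\Pi_1P_i).$$
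By (9) and (11), the sum of these quantities over $i$ is at most $R+5\theta^2\xi^2$. Splitting $Y(i)=P_iY(i)+(I-P_i)Y(i)$ and using (9), we get
$$y:=\Big(\sum_i\|\bar P_iY(i)\|_F^2\Big)^{1/2}\le\theta\sqrt K+2\sqrt{R+5\theta^2\xi^2}\le2\sqrt R+5.5\,\theta\xi.$$

Since $A_0\succeq I-\Pi_1$ and $B_0\succeq I-\Pi_2$, (11) implies
$$\langle Z,A_0ZB_0\rangle\ge\|(I-\Pi_1)Z(I-\Pi_2)\|_F^2\ge z^2-2\theta^3\xi^2.$$
On the other hand, $\bar P_i$ fixes the columns of $A_0E(i)B_0$, so
$$\langle Z,A_0ZB_0\rangle=\sum_i\langle\bar P_iY(i),A_0E(i)B_0\rangle+\langle Z,A_0\bar NB_0\rangle\le ye+z\sqrt R.$$
Together with (10), these bounds give $z(z-2y-\sqrt R)\le2y\sqrt R+2\theta^3\xi^2$. This forces
$$z\le2y+2\sqrt R+\sqrt{2\theta^3}\,\xi\le6\sqrt R+12\theta\xi. \tag{12}$$

*3) The rank.* Define $\nu(M)={\rm tr}\,\phi(MM^T)={\rm tr}\,\phi(M^TM)$. From $I-\Pi_1\preceq A_0^2\preceq I$,
$$\begin{aligned}
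\nu(A_0M)&={\rm tr}\big(M^TA_0^2M(I+M^TA_0^2M)^{-1}\big)\\
&\ge{\rm tr}\big(M^T(I-\Pi_1)M(I+M^TM)^{-1}\big)=\nu(M)-{\rm tr}\big(\Pi_1\phi(MM^T)\big).
\end{aligned}$$
Apply the same argument on the right of $A_0M$, and use $\phi(M^TA_0^2M)\preceq\phi(M^TM)$. Summing over the layers and using (9) and (11) gives
$$\frac K5\le\sum_i\nu(M(i))\le\sum_i\nu\big(A_0M(i)B_0\big)+2\theta^2\xi^2.$$

The matrix $A_0M(i)B_0$ differs by $A_0E(i)B_0$ from a matrix of rank at most $r_i$. The Eckart–Young theorem and $\phi(x)\le\min\{1,x\}$ therefore give $\sum_i\nu(A_0M(i)B_0)\le R+e^2$. Hence
$$\xi^2\le6R+5e^2+10\theta^2\xi^2.$$
By (10) and (12), $e\le14\sqrt R+24\theta\xi$. Taking square roots, we obtain $\xi\le34\sqrt R+57\theta\xi$. Since $\theta=1/200$, this gives $\xi\le50\sqrt R$.

Now (12) gives $z\le9\sqrt R$, and finally ${\rm tr}H_1={\rm tr}H_2\le z^2+\theta K\le100R$. ∎

### Proof of Theorem 3

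Initially $\Psi\le R$. By Lemmas 3 and 4, each of the $\eta$ halvings of $\lambda$ raises $\Psi$ by at most $300R$. The number of executions of steps 1–6 is therefore at most
$$\frac{R+300R\eta}{\min\{\theta^2/4,\alpha/6,\beta/6\}}=O\big((R+a+b)(\eta+1)\big).$$
The bound on the output rank follows from Lemma 4.

At termination no restoration applies, so $(\beta/2)\dim V\le{\rm tr}H_2\le100R$. Thus at most $b/2$ eigenvalues of $BB^T$ are at most $1/2$. Likewise, at most $a/2$ eigenvalues of $A^2$ are at most $1/2$.

Put $\hat N=X-\sum_i\hat L(i)\circ\tau(i)$, so that $A\hat NB=\lambda Z$ with $\lambda=\Delta/\sqrt R$. Deleting the two spectral subspaces just described gives
$$\|\hat N\|_{a/2,\,b/2}\le2\lambda\|Z\|_F\le18\Delta.$$
Intersect the retained frames and subspace with those in the hypothesis on the noise. Since $c\le1/4$,
$$\Big\|\sum_i\big(L(i)-\hat L(i)\big)\circ\tau(i)\Big\|_{3a/4,\,3b/4}\le19\Delta.$$

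Apply Theorem 2 with budgets $a/4,b/4$ and rank bound $2500R$. Then $\rho\le10^4c<10^{-6}$, and so $\|L-\hat L\|_{a,b}\le20\Delta$. ∎

## Appendix III: Analysis of Unknown Trajectories

We merge layers that often move together, until Theorem 2 applies to the remaining ones.

### Proof of Theorem 4

Put $q=4R^2|\Gamma|/b\ge1$ and $N=G'-G$. Let $e_t$ be the minimum of the left side of (4) over $J_1,\dots,J_k$ and $Q$. It is attained by compactness.

Suppose that more than $\mu q^{l+1}$ frames satisfy $e_t>8\|N_t\|^2$. Delete all other frames, and divide row $t$ of every matrix by $\sqrt{e_t}$. No rank increases, and now
$$e_t=1,\qquad\|N_t\|^2<1/8\qquad\text{in every frame.} \tag{13}$$

Start with the $k+l$ terms $L(i)\circ\tau(i)$ and $-L'(j)\circ\tau'(j)$, which sum to $N$. Suppose two current terms $E\circ\sigma$ and $E'\circ\sigma'$ satisfy $\sigma_t=g\sigma'_t$, for one fixed $g\in\Gamma$, on more than a $1/q$ fraction of the current frames. Keep only those frames, and replace the two terms by
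$$(Eg+E')\circ\sigma'.$$
This preserves the sum and does not increase the total rank. Repeat as long as possible.

Any two original layers that belong to one term have a constant relative transformation on the current frames. After $s\le l+1$ merges, more than $\mu q^{l+1-s}\ge\mu$ frames remain. Hence the $k$ true layers still belong to different terms, which requires $k+l-s\ge k$. The process therefore stops after at most $l$ merges.

Let $n'>0$ be the final number of frames. No relative transformation of two final terms occurs more than $n'/q$ times, so these terms have $\kappa\le n'|\Gamma|/q$. Apply Theorem 2 to them with budgets $n'/2$ and $b$. Then
$$\rho^2\le\frac{2R^2|\Gamma|}{qb}=\frac12,\qquad\frac1{1-\rho}<4.$$
We obtain a projector $Q$ and at least $n'/2$ frames on which the terms, multiplied by $Q$, have total squared norm at most $4\|N\|_F^2<n'/2$.

Let $J_i$ consist of the competing layers merged with true layer $i$. These sets are disjoint. By (13), the terms containing the true layers contribute at least $e_t=1$ in each of the retained frames. Their total is thus at least $n'/2$, a contradiction. ∎
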